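# Minimal lifting for differentiable Moreau-type envelopes defined by analytic formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward and Douglas-Rachford envelopes can have kinks when the smooth term merely has a Lipschitz gradient. We determine the cost of removing these kinks for a sum of $n$ smooth functions and one convex function on $\mathbb R^d$. We consider all envelopes that combine finitely many values, gradients and proximal steps, with fixed positive stepsizes, by real-analytic maps. If such an envelope is differentiable and attains the optimal value as its minimum on every coercive convex problem, then it has at least $(n+1)d$ variables, makes at least $2n+1$ oracle calls, and uses the proximal operator of every summand. An explicit envelope meets these bounds. It has a Lipschitz gradient, and for weakly convex problems it preserves minimizers, critical points and error bounds. In particular, the Douglas-Rachford envelope has a smooth exact extension to $2d$ variables, and no formula in our class does the same with fewer.

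## 1 Introduction and motivation

Envelopes allow splitting methods to be studied with the tools of smooth minimization. Consider the problem
$$
\min_{x\in\mathbb R^d}\ \varphi(x)=f_1(x)+\dots+f_n(x)+g(x), \tag{1}
$$
where $n\ge1$, each $f_\ell$ has an $L$-Lipschitz gradient, and $g$ is proper and lower semicontinuous (lsc). Write $f=\sum_{\ell=1}^n f_\ell$, and let $e_\gamma$ denote the Moreau envelope. The forward-backward envelope (FBE) [10] and the Douglas-Rachford envelope (DRE) [11] are
$$
\varphi^{\rm FB}_\gamma(x)=f(x)-\tfrac\gamma2\|\nabla f(x)\|^2+e_\gamma g\big(x-\gamma\nabla f(x)\big),\qquad \varphi^{\rm DR}_\gamma=\varphi^{\rm FB}_\gamma\circ\operatorname{prox}_{\gamma f}.
$$
For small $\gamma$, both have the same minimum value as $\varphi$ [17, 18]. When $g$ is weakly convex, Atenas [1] showed that both epi-converge to $\varphi$, and used the DRE to derive linear rates for Douglas-Rachford (DR) splitting under an error bound and separation of critical values.

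One feature of the Moreau envelope is lost. The gradient formulas in [1, Lemma 3.4, Corollary 3.5] and the subgradient estimate in [1, Proposition 4.4] assume that $f$ has a Lipschitz Hessian. Some extra assumption is needed: for $g=0$ and $f(x)=x+\frac12x^2+\frac12\max\{x,0\}^2$, both envelopes have a concave kink. It is natural to ask whether a better envelope, built from the same operations, avoids this defect.

Several partial remedies are known. The two envelopes are continuously differentiable when $f\in C^2$ and $g$ is convex, and have Lipschitz gradients when $f$ is moreover quadratic [6, 15]. The proximal augmented Lagrangian [3], recently used in [2], is smooth, but solutions correspond to its saddle points. The closest construction to ours is that of Themelis, Hermans and Patrinos [16], whose envelope $e_\gamma g-e_\gamma(-f)$ is smooth and preserves the minimum. It requires the proximal operator of $-f$, which neither splitting method evaluates.

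We answer the question for *analytic formulas*, which combine finitely many oracle calls with fixed stepsizes by arbitrary real-analytic maps (Section 2.2). Our first contribution is an example. For $n=1$ it reads
$$
\mathcal E_\gamma(x,v)=(K+1)f(x)-K\,e_\gamma f(x+v)+e_\gamma g(x-v)+\frac{K-1}{2\gamma}\|v\|^2 .
$$
For $\rho$-weakly convex $g$, $\gamma<\min\{1/L,1/\rho\}$ and $K>(1+\gamma L)/(1-\gamma L)$, this function extends the DRE, has a Lipschitz gradient, and preserves minimizers and critical points. Its gradient involves no second derivatives.

Our second and main contribution is a matching lower bound. An analytic formula that is differentiable and attains $\min\varphi$ as its minimum, on all coercive convex problems, needs $(n+1)d$ variables, however many calls it makes. It must also call the proximal operator of every $f_\ell$. This separates the two methods: the DR oracles admit such a formula in $2d$ variables, while the forward-backward oracles admit none in any number of variables.

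The idea of measuring a splitting by its *lifting* is due to Ryu [14] and was developed by Malitsky and Tam [7]. They show that fixed-point operators built linearly from one evaluation of each of $n+1$ resolvents need $nd$ variables. Those bounds do not apply here, since the FBE has only $d$ variables. In our setting it is differentiability that forces the lifting. We know of no published lower bound on the number of variables of an envelope.

Section 2 fixes the model. Section 3 studies the lifted envelope, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Background material

### 2.1 Notation and basic definitions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz, and *$\rho$-weakly convex* if adding $\frac\rho2\|\cdot\|^2$ makes it convex. We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials, $\operatorname{crit}h=(\partial h)^{-1}(0)$, and $t_+=\max\{t,0\}$. For $\gamma>0$,
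$$
e_\gamma h(w)=\inf_y\Big\{h(y)+\frac1{2\gamma}\|y-w\|^2\Big\},
$$
and $\operatorname{prox}_{\gamma h}(w)$ denotes the minimizer. If $h$ is proper, lsc and $\rho$-weakly convex, and $\gamma\rho<1$, then $\operatorname{prox}_{\gamma h}$ is single-valued and Lipschitz, and $\nabla e_\gamma h=\gamma^{-1}(I-\operatorname{prox}_{\gamma h})$. Moreover, $e_\gamma h\uparrow h$ as $\gamma\downarrow0$; see [13]. We set $e_0h=h$.

As in [1], $h$ satisfies the *local error bound* if for each $\bar h\in\mathbb R$ there are $\varepsilon,C>0$ such that
$$
\operatorname{dist}(y,\operatorname{crit}h)\le C\operatorname{dist}(0,\partial h(y))\quad\text{whenever } h(y)\le\bar h \text{ and } \operatorname{dist}(0,\partial h(y))<\varepsilon .
$$

A *cutoff at $p$* is a compactly supported $C^\infty$ function with values in $[0,1]$ that equals $1$ near $p$.

### 2.2 Envelope formulas

Fix $n,d\ge1$ and $L>0$, and put $f_0=g$. Let $\mathcal C$ be the class of problems $\mathbf f=(f_0,\dots,f_n)$ in which all terms are finite and convex, $f_1,\dots,f_n$ are $L$-smooth, and $\varphi$ is coercive.

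A *formula* in $m$ variables has a finite list of *calls* $i=1,\dots,N$. Call $i$ addresses a fixed term $h_i\in\{f_0,\dots,f_n\}$ with a fixed stepsize $\gamma_i\ge0$. Calls to $g$ must have $\gamma_i>0$. Put $H_i=e_{\gamma_i}h_i$. Given $z\in\mathbb R^m$, the formula computes
$$
w_i=W_i(z,a_1,\dots,a_{i-1}),\qquad a_i=(t_i,u_i)=\big(H_i(w_i),\nabla H_i(w_i)\big),\qquad E_{\mathbf f}(z)=\Phi(z,a_1,\dots,a_N). \tag{2}
$$
The maps $W_i$ and $\Phi$ are real-analytic on the whole space. They may depend on $n,d,L$, but not on $\mathbf f$. We call $(z,a_1,\dots,a_N)$ the *run* at $z$.

The *contact point* of call $i$ is $p_i=w_i-\gamma_iu_i$. It satisfies
$$
u_i\in\partial h_i(p_i),\qquad h_i(p_i)=t_i-\tfrac{\gamma_i}2\|u_i\|^2. \tag{3}
$$
Thus a call with $\gamma_i=0$ returns a value and a gradient. A call with $\gamma_i>0$ amounts to a proximal step together with the value at the proximal point. For $n=1$, the FBE and the DRE are formulas with $m=d$, $N=2$, linear $W_i$ and quadratic $\Phi$. Their compositions with any fixed number of splitting iterations are also formulas.

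A formula is

- *exact* if, for every $\mathbf f\in\mathcal C$, the function $E_{\mathbf f}$ attains its minimum and $\min E_{\mathbf f}=\min\varphi$;
- *subdifferentiable* if $\hat\partial E_{\mathbf f}(z)\ne\emptyset$ for all $\mathbf f\in\mathcal C$ and $z\in\mathbb R^m$.

The second property holds if every $E_{\mathbf f}$ is differentiable or weakly convex.

### 2.3 Regular problems

Put $\mu=L/2$ and $q=\frac\mu2\|\cdot\|^2$. A problem is *regular* if its terms are $C^\infty$ and, for some $\varepsilon>0$,
$$
\varepsilon I\preceq\nabla^2f_\ell\preceq(L-\varepsilon)I\quad(\ell\ge1),\qquad \varepsilon I\preceq\nabla^2g\preceq\varepsilon^{-1}I .
$$
Regular problems form a convex subset of $\mathcal C$. Regularity survives smooth perturbations that are small in $C^2$.

**Lemma 2.1.**

(i) *If $h_i$ is replaced, within $\mathcal C$, by $\tilde h_i$ with $\tilde h_i(p_i)=h_i(p_i)$ and $u_i\in\partial\tilde h_i(p_i)$, then the answer $a_i$ at $w_i$ is unchanged.*

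(ii) *If $\mathbf f^k\to\mathbf f$ pointwise in $\mathcal C$, then $H_i^k\to H_i$ and $\nabla H_i^k\to\nabla H_i$ locally uniformly. Hence $E_{\mathbf f^k}\to E_{\mathbf f}$ locally uniformly.*

(iii) *Every problem in $\mathcal C$ is a pointwise limit of regular problems with real-analytic terms.*

*Proof.* Item (i) follows from the optimality condition of the proximal subproblem.

For (ii), pointwise convergence of finite convex functions is locally uniform, and so is the convergence of gradients in the differentiable case [12, Theorems 10.8 and 25.7]. The values and minimizers of the strongly convex proximal subproblems therefore converge as well.

For (iii), replace $g$ by $e_\delta g$ and convolve every term with a Gaussian of covariance $\delta^2I$. Replace each resulting function $h$ by $(1-\delta)h+\delta q$, and let $\delta\downarrow0$. ∎

The curvature at one point can be changed without affecting first-order information there.

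**Lemma 2.2.** *Let $\mathbf f$ be regular, $p\in\mathbb R^d$, $\sigma\in(0,L)$ and $r>0$. There is a regular problem whose terms agree with those of $\mathbf f$ outside $B(p,r)$, have the same values and gradients at $p$, and have Hessian $\sigma I$ near $p$. The terms change by $O(r^2)$ uniformly.*

*Proof.* For a term $h$, let $P$ be the quadratic with Hessian $\sigma I$ that matches $h$ to first order at $p$. Take a smooth $\eta_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\delta\in(0,1)$, define
$$
\eta(x)=\eta_0\big(\delta\log(r/\|x-p\|)\big),\qquad \eta(p)=1,\qquad \tilde h=h+\eta\,(P-h).
$$
For $j=1,2$ we have $\|\nabla^j\eta(x)\|\le C\delta\|x-p\|^{-j}$. Also $|P-h|\le C\|x-p\|^2$ and $\|\nabla(P-h)\|\le C\|x-p\|$. Hence $\nabla^2\tilde h=(1-\eta)\nabla^2h+\eta\sigma I+O(\delta)$ uniformly, and any small $\delta$ works. ∎

## 3 A smooth envelope through lifting

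In this section $f_1,\dots,f_n$ are $L$-smooth, possibly nonconvex, and $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lsc and $\rho$-weakly convex. Sums run over $\ell=1,\dots,n$.

For $\gamma,K>0$, $v=(v_1,\dots,v_n)\in\mathbb R^{nd}$ and $\bar v=\sum v_\ell$, define
$$
\mathcal E_\gamma(x,v)=f(x)+e_\gamma g(x-\bar v)-\frac{\|\bar v\|^2}{2\gamma}+K\sum\Big[f_\ell(x)+\frac{\|v_\ell\|^2}{2\gamma}-e_\gamma f_\ell(x+v_\ell)\Big]. \tag{4}
$$
This is a formula with $(n+1)d$ variables and $2n+1$ calls.

The first three terms are the proximal augmented Lagrangian [3]. Each bracket penalizes the violation of $v_\ell=\gamma\nabla f_\ell(x)$. Turning saddle points into minimizers by such a penalty is the idea of Di Pillo and Grippo [4], who use a squared gradient. We use a difference of values instead, as in Moreau envelope reformulations of bilevel programs [5], so no derivative is lost.

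Set
$$
\theta=n\gamma L+\frac{n(1+\gamma L)}K,\qquad \Lambda(x)=\big(x,\gamma\nabla f_1(x),\dots,\gamma\nabla f_n(x)\big).
$$
Given $(x,v)$, put
$$
y=\operatorname{prox}_{\gamma g}(x-\bar v),\quad s_0=x-y,\quad s_\ell=x-\operatorname{prox}_{\gamma f_\ell}(x+v_\ell),\quad r_\ell=\gamma\nabla f_\ell(x)-v_\ell .
$$

**Lemma 3.1.** *Suppose $\gamma\rho<1$ and $\theta\le1$. Then $\mathcal E_\gamma\circ\Lambda=\varphi_\gamma^{\rm FB}\le\varphi$, and $\mathcal E_\gamma$ has a Lipschitz gradient, given by*
$$
\gamma\nabla_x\mathcal E_\gamma=s_0+\sum s_\ell+(K+1)\sum(r_\ell-s_\ell),\qquad \gamma\nabla_{v_\ell}\mathcal E_\gamma=-s_0-Ks_\ell. \tag{5}
$$
*Moreover,*
$$
2\gamma\big(\mathcal E_\gamma(x,v)-\varphi(y)\big)\ge(1-n\gamma L)\|s_0\|^2+2\sum\langle r_\ell,s_0\rangle+\frac K{1+\gamma L}\sum\|r_\ell\|^2 . \tag{6}
$$
*The quadratic form on the right is positive semidefinite, and positive definite if $\theta<1$.*

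*Proof.* Note that $\gamma L<1$. At $\Lambda(x)$ we have $\operatorname{prox}_{\gamma f_\ell}(x+v_\ell)=x$, so the brackets in (4) vanish and the FBE remains. Testing the infimum in $e_\gamma g$ at $x$ gives $\varphi_\gamma^{\rm FB}\le\varphi$.

Next, $\gamma\nabla e_\gamma f_\ell(x+v_\ell)=s_\ell+v_\ell$ and $\gamma\nabla e_\gamma g(x-\bar v)=s_0-\bar v$. These identities give (5), whose right-hand sides are Lipschitz in $(x,v)$.

By the descent lemma, $f(y)\le f(x)-\langle\nabla f(x),s_0\rangle+\frac{nL}2\|s_0\|^2$. Therefore
$$
f(x)+e_\gamma g(x-\bar v)-\frac{\|\bar v\|^2}{2\gamma}\ge\varphi(y)+\frac{1-n\gamma L}{2\gamma}\|s_0\|^2+\frac1\gamma\sum\langle r_\ell,s_0\rangle. \tag{7}
$$
The $\ell$-th bracket in (4) is $\psi(x)-\min\psi$ for $\psi=f_\ell+\frac1{2\gamma}\|\cdot-x-v_\ell\|^2$. This function is $(L+1/\gamma)$-smooth and $\nabla\psi(x)=r_\ell/\gamma$. So the bracket is at least $\|r_\ell\|^2/(2\gamma(1+\gamma L))$, which proves (6). Finally, the right-hand side of (6) equals
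$$
(1-\theta)\|s_0\|^2+\frac K{1+\gamma L}\sum\Big\|r_\ell+\frac{1+\gamma L}Ks_0\Big\|^2. \qquad\blacksquare
$$

**Theorem 3.2 (Lifted envelope).** *Let $f_1,\dots,f_n$ be $L$-smooth and let $g$ be proper, lsc and $\rho$-weakly convex. Suppose $\gamma\rho<1$ and $\theta<1$. Then $\mathcal E_\gamma$ has a Lipschitz gradient, and:*

(i) *$\inf\mathcal E_\gamma=\inf\varphi$ and $\operatorname{argmin}\mathcal E_\gamma=\Lambda(\operatorname{argmin}\varphi)$.*

(ii) *$\operatorname{crit}\mathcal E_\gamma=\Lambda(\operatorname{crit}\varphi)$, and corresponding critical values agree.*

(iii) *If $\varphi$ satisfies the local error bound, so does $\mathcal E_\gamma$.*

(iv) *For fixed $K$ and $\gamma_k\downarrow0$, the functions $\mathcal E_{\gamma_k}$ epi-converge to the function equal to $\varphi(x)$ if $v=0$ and to $+\infty$ otherwise.*

*Proof.* By Lemma 3.1, there is $c>0$ such that
$$
\mathcal E_\gamma(x,v)\ge\varphi(y)+\frac c{2\gamma}\Big(\|x-y\|^2+\sum\|r_\ell\|^2\Big). \tag{8}
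$$
Together with $\mathcal E_\gamma\circ\Lambda\le\varphi$, this proves (i).

Let $G=\gamma\|\nabla\mathcal E_\gamma(x,v)\|$. Since $s_\ell+v_\ell=\gamma\nabla f_\ell(x-s_\ell)$, we have $\|r_\ell-s_\ell\|\le\gamma L\|s_\ell\|$. The second identity in (5) gives $\|s_\ell+s_0/K\|\le G/K$. Inserting both bounds in the first identity yields $G\ge(1-\theta)\|s_0\|-\theta G$. Hence all of $s_0,s_\ell,r_\ell$ are $O(G)$. Because $\nabla f(y)+(s_0-\bar v)/\gamma\in\partial\varphi(y)$, there is a constant $C$ with
$$
\|(x,v)-\Lambda(y)\|+\operatorname{dist}(0,\partial\varphi(y))\le C\|\nabla\mathcal E_\gamma(x,v)\|. \tag{9}
$$
Thus $\operatorname{crit}\mathcal E_\gamma\subseteq\Lambda(\operatorname{crit}\varphi)$. Conversely, let $x$ be critical and $(x,v)=\Lambda(x)$. The proximal subproblems are strongly convex, so all residuals vanish. Then $\nabla\mathcal E_\gamma(x,v)=0$ and $\mathcal E_\gamma(x,v)=\varphi(x)$, proving (ii).

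For (iii), note that $\varphi(y)\le\mathcal E_\gamma(x,v)$. Apply the error bound for $\varphi$ at $y$, and use (9), (ii) and the Lipschitz continuity of $\Lambda$.

For (iv), the quadratic form in (6) increases as $\gamma$ decreases, so one $c$ serves in (8) for all small $\gamma$. Given a small $\tau>0$, for all large $k$ we obtain
$$
\mathcal E_{\gamma_k}(x,v)\ge e_\tau\varphi(x)+\frac c{2\gamma_k}\sum\|\gamma_k\nabla f_\ell(x)-v_\ell\|^2 .
$$
Since $e_\tau\varphi$ is continuous and increases to $\varphi$ as $\tau\downarrow0$, the lower epi-limit inequality follows. The upper one follows from $\Lambda(x)\to(x,0)$ and $\mathcal E_{\gamma_k}\circ\Lambda\le\varphi$. ∎

**Remark 3.3.** Let $n=1$, and consider the DR iteration $x^k=\operatorname{prox}_{\gamma f}(z^k)$, $y^k=\operatorname{prox}_{\gamma g}(2x^k-z^k)$, $z^{k+1}=z^k+\lambda(y^k-x^k)$. Then $\Lambda(x^k)=(x^k,z^k-x^k)$, and (5) gives
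$$
\mathcal E_\gamma(\Lambda(x^k))=\varphi^{\rm DR}_\gamma(z^k),\qquad \|\nabla\mathcal E_\gamma(\Lambda(x^k))\|=\frac{\sqrt2}{\gamma\lambda}\|z^{k+1}-z^k\|.
$$
For weakly convex $g$, this is the counterpart of [1, Proposition 4.4], with no Hessian and no boundedness assumption.

## 4 Lower bounds for differentiable envelopes

The proof has three parts. Subdifferentiability prevents a formula from using any gradient that varies with $z$. Exactness then forces a proximal call to every term to touch the solution. Finally, the arguments of these calls contain $(n+1)d$ degrees of freedom, which must come from $z$.

### 4.1 Removing the gradients

The gradient $u_i$ is *unused* if none of the maps $W_j,\Phi$ depends on it. A formula is *reduced* if every $u_i$ is either unused or, for each $\mathbf f\in\mathcal C$, independent of $z$.

**Proposition 4.1 (Reduction).** *For every subdifferentiable formula there is a reduced formula that computes the same functions $E_{\mathbf f}$, $\mathbf f\in\mathcal C$, and whose list of calls $(h_i,\gamma_i)$ is a sublist of the original one.*

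*Proof.* Among the formulas that compute the same functions from a sublist of the calls, choose one with the fewest calls and, subject to this, the fewest used gradients. We show that it is reduced. By Lemma 2.1, two formulas agree on $\mathcal C$ once they agree on analytic regular problems.

*Step 1: separating the contact points.* Let $i<j$ be calls to the same term. Suppose that $p_i=p_j$ for all $z$ and all analytic regular problems. By (3), $u_j=u_i$ and $t_j=t_i+\frac12(\gamma_j-\gamma_i)\|u_i\|^2$ on these problems. Substituting these expressions removes call $j$, contrary to minimality.

So each function $\|p_i-p_j\|^2$ is nonzero somewhere on the convex set of pairs $(\mathbf f,z)$ with $\mathbf f$ analytic and regular. By the analytic implicit function theorem, these functions are analytic along segments. A product of two nonzero functions with this property is nonzero, as one sees on a segment joining points where they do not vanish. Hence there is a regular problem with a run in which distinct calls to the same term have distinct contact points. We call such a run *separated*.

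*Step 2: prescribing the answers.* For a regular problem, put $A_i=\nabla^2h_i(p_i)$ and
$$
B_i=\nabla^2H_i(w_i)=A_i(I+\gamma_iA_i)^{-1}.
$$
Let $\mathcal J$ be the Euclidean space of all tuples $\xi=(z,a_1,\dots,a_N,B_1,\dots,B_N)$ with $B_i$ symmetric. We claim that the tuples of separated runs on regular problems contain a nonempty open set $\Omega\subset\mathcal J$.

Let $\xi$ come from Step 1. Fix cutoffs $\chi_i$ at $p_i$, with disjoint supports for calls to the same term. For $\xi'$ near $\xi$, define $w_i'=W_i(z',a_1',\dots,a_{i-1}')$ and $p_i'=w_i'-\gamma_iu_i'$. Let $P_i$ be the quadratic whose value, gradient and Hessian at $p_i'$ are
$$
t_i'-\tfrac{\gamma_i}2\|u_i'\|^2,\qquad u_i',\qquad B_i'(I-\gamma_iB_i')^{-1}.
$$
Let $T_i$ be the second-order Taylor polynomial of $h_i$ at $p_i'$, and add $\chi_i(P_i-T_i)$ to $h_i$ for every $i$. These corrections tend to zero in $C^2$ as $\xi'\to\xi$. For $\xi'$ close to $\xi$, the new problem is therefore regular, and by induction on $i$ its run at $z'$ is separated and has the tuple $\xi'$.

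*Step 3: producing a kink.* On a regular problem, the derivative of (2) in a direction $\zeta$ is computed by the recursion
$$
\dot w_j=DW_j\,(\zeta,\dot a_1,\dots,\dot a_{j-1}),\qquad \dot a_j=\big(\langle u_j,\dot w_j\rangle,\ B_j\dot w_j\big),\qquad \dot E=D\Phi\,(\zeta,\dot a_1,\dots,\dot a_N). \tag{10}
$$
This recursion makes sense for every $\xi\in\mathcal J$. Fix $i$ and write $\dot w_i=J(\xi)\zeta$. Adding a vector $\eta$ to $\dot u_i$, and propagating the change through the later calls, changes $\dot E$ by $\langle\beta(\xi),\eta\rangle$ for some vector $\beta(\xi)$. Both $J$ and $\beta$ are analytic on $\mathcal J$.

We claim that $J(\xi)=0$ or $\beta(\xi)=0$ at each $\xi\in\Omega$. Otherwise choose $\zeta$ and $\nu$ with $\langle\nu,J\zeta\rangle\ne0$ and $\langle\nu,\beta\rangle\ne0$. Take a regular problem realizing $\xi$, put $\tilde\nu=(I+\gamma_iA_i)\nu$, and add to $h_i$ the function
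$$
\frac\varepsilon2\,\chi(x)\,\langle\tilde\nu,x-p_i\rangle_+^2 .
$$
Here $\chi$ is a cutoff at $p_i$ whose support avoids the other contact points of that term. For small $\varepsilon$ of either sign, the new problem lies in $\mathcal C$. Its run at $z$ is unchanged, and so is $H_j$ near $w_j$ for $j\ne i$.

The new map $I+\gamma_i\nabla h_i$ is Lipschitz, strongly monotone and directionally differentiable at $p_i$. So the new $\nabla H_i$ is directionally differentiable at $w_i$. Its derivative $\dot u$ in a direction $\dot w$ is the unique solution of
$$
\dot u=A_i\dot p+\varepsilon\langle\tilde\nu,\dot p\rangle_+\tilde\nu,\qquad \dot p=\dot w-\gamma_i\dot u .
$$
Substitution shows that
$$
\dot u=B_i\dot w+\varepsilon'\langle\nu,\dot w\rangle_+\nu,\qquad \varepsilon'=\frac{\varepsilon}{1+\gamma_i\varepsilon\langle\tilde\nu,\nu\rangle}.
$$
By the chain rule for locally Lipschitz, directionally differentiable maps, the new output $E$ satisfies
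$$
E'(z;\zeta)+E'(z;-\zeta)=\varepsilon'\,|\langle\nu,J\zeta\rangle|\,\langle\beta,\nu\rangle .
$$
For one sign of $\varepsilon$ this is negative, which forces $\hat\partial E(z)=\emptyset$. This contradiction proves the claim.

*Step 4: conclusion.* The analytic function $\|J\|^2\|\beta\|^2$, with the Frobenius norm on $J$, vanishes on $\Omega$. So $J\equiv0$ or $\beta\equiv0$ on $\mathcal J$.

If $J\equiv0$, then $w_i$ and $u_i$ are independent of $z$ for regular problems. By Lemma 2.1 the same holds on $\mathcal C$.

If $\beta\equiv0$, fix a regular problem and $z$. Replace $u_i$ by a free vector $\eta$, and perform the later calls as usual. The gradient of the output with respect to $\eta$ is $\beta$, evaluated at the tuple of this modified run, so it is zero. We may therefore substitute $0$ for $u_i$ in all the maps without changing $E_{\mathbf f}$. By minimality, $u_i$ was already unused. ∎

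### 4.2 The calls at a minimizer

A reduced formula may still use gradients that do not depend on $z$. We make these constant by working with problems whose solution lies in a region that the run at $z=0$ does not visit. This uses a resisting oracle in the sense of Nemirovski and Yudin [8]; see also [9].

**Lemma 4.2.** *Consider an exact reduced formula. There are $R>0$, a regular problem $\bar{\mathbf f}$, and an open ball $U$ centered at its solution $\bar x$, on which all its terms have Hessian $\mu I$, with the following properties. Let $\mathcal C_U$ be the set of problems in $\mathcal C$ that agree with $\bar{\mathbf f}$ outside $U$. Then:*

(i) *each used gradient has the same value for all $\mathbf f\in\mathcal C_U$ and all $z$;*

(ii) *for every $\mathbf f\in\mathcal C_U$, the function $E_{\mathbf f}$ has a minimizer of norm at most $R$.*

*Proof.* Let $\mathcal X$ consist of the problems in $\mathcal C$ whose terms all equal $q$ outside the open unit ball. It is complete in the uniform distance. By exactness and Lemma 2.1(ii), the problems whose envelope has a minimizer of norm at most $R$ form a closed subset of $\mathcal X$, and these subsets cover $\mathcal X$ as $R$ ranges over $\mathbb N$. By Baire's theorem, one of them contains a nonempty open set $\mathcal O$.

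Regular problems are dense in $\mathcal X$. Indeed, write a term as $q+\psi$, and replace $\psi$ by a mollification of $(1-\delta)^3\psi(\cdot/(1-\delta))$ at scale $\delta$. So we may pick a regular problem in $\mathcal O$. Its solution lies in the open unit ball, since $\nabla\varphi(x)=(n+1)\mu x\ne0$ elsewhere.

Consider the run at $z=0$, and suppose that $i$ is the first call whose contact point is the solution. Add to a term other than $h_i$ a small smooth function with nonzero gradient at the solution, supported in the unit ball and away from $p_1,\dots,p_{i-1}$. The first $i$ calls are unchanged. The solution moves slightly, so it now differs from $p_1,\dots,p_i$. After at most $N$ such steps, we have a regular problem in $\mathcal O$ whose solution $\bar x$ is not a contact point of the run at $0$.

Apply Lemma 2.2 at $\bar x$, with $\sigma=\mu$ and a small radius, to obtain $\bar{\mathbf f}\in\mathcal O$. Choose $U$ inside the unit ball, so small that the Hessians equal $\mu I$ on it and its closure avoids the contact points of the run at $0$. All problems in $\mathcal C_U$ then have the same run at $0$. Since the formula is reduced, (i) follows.

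A convex function that agrees with $\bar f_\ell$ outside $U$ differs from it by $O(\operatorname{diam}U)$. Hence $\mathcal C_U\subset\mathcal O$ for small $U$, which gives (ii). ∎

On $\mathcal C_U$, the formula thus depends on the problem through values alone:
$$
w_i=\bar W_i(z,t_1,\dots,t_{i-1}),\qquad t_i=H_i(w_i),\qquad E_{\mathbf f}(z)=\bar\Phi(z,t_1,\dots,t_N). \tag{11}
$$
Replace the middle equation by $t_i=H_i(w_i)+\epsilon_i$. The output becomes a $C^1$ function of $\epsilon\in\mathbb R^N$. Its partial derivative $\alpha_i$ at $\epsilon=0$ is the *weight* of call $i$. By the chain rule, the weights are determined by the run.

**Lemma 4.3.** *In the setting of Lemma 4.2, let $\mathbf f\in\mathcal C_U$ be regular with solution $x^\star\in U$, and let $z$ minimize $E_{\mathbf f}$. For $\ell=0,\dots,n$, let $I_\ell$ be the set of calls to $f_\ell$ with contact point $x^\star$. Then $\sum_{i\in I_\ell}\alpha_i=1$ for every $\ell$. Moreover,*
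$$
\pi_\ell:=-\sum_{i\in I_\ell}\frac{\alpha_i\gamma_i}{1+\gamma_iL}>0\quad(\ell\ge1),\qquad\text{and}\qquad nL+\sum_{\ell=1}^n\frac1{\pi_\ell}\le\sum_{i\in I_0}\frac{\alpha_i}{\gamma_i}. \tag{12}
$$

*Proof.* All perturbations below are supported in a closed ball around $x^\star$ that lies in $U$ and contains no contact point other than $x^\star$. Let $\chi$ be a cutoff at $x^\star$ supported in this ball.

Add $s\chi$ to $f_\ell$, with $|s|$ small. Then $\min\varphi$ increases by $s$. Near $w_i$, the function $H_i$ increases by $s$ if $i\in I_\ell$ and is unchanged otherwise. Exactness gives $s\sum_{i\in I_\ell}\alpha_i+o(s)\ge s$ for both signs of $s$. So these weights sum to one.

To prove (12), fix $\sigma\in(0,L)$. By Lemma 2.2, we may assume that all terms have Hessian $\sigma I$ near $x^\star$. This changes neither the run at $z$, nor the weights, nor $\min\varphi$. Fix a unit vector $\nu$, numbers $\kappa_1,\dots,\kappa_n\in\mathbb R$ and a small $\varepsilon>0$. For $s\ge0$, tilt the smooth terms and give $g$ a moving kink:
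$$
f_\ell^s=f_\ell+s\kappa_\ell\,\chi\,\langle\nu,\cdot-x^\star\rangle\quad(\ell\ge1),\qquad g^s=g+\varepsilon\chi\,\|\cdot-x^\star-s\nu\|.
$$
For small $s$, the function added to $g$ is convex on a fixed ball around $x^\star$, and has Hessian $O(\varepsilon)$ outside a smaller ball. So $g^s$ is convex and $\mathbf f^s\in\mathcal C_U$.

At $x^\star+s\nu$, the smooth part of $\varphi^s$ has gradient $O(s)$, while the kink contributes a ball of radius $\varepsilon$ to the subdifferential. For small $s$, this point is therefore the solution, and
$$
\min\varphi^s=\min\varphi+s^2\Big(\frac{(n+1)\sigma}2+\sum_{\ell=1}^n\kappa_\ell\Big). \tag{13}
$$
For the same reason, it solves the perturbed proximal subproblem at $w_i$ for $i\in I_0$. For $i\in I_\ell$ with $\ell\ge1$ and $\gamma_i>0$, the subproblem is convex, and quadratic near $x^\star$. Hence, for small $s$,
$$
\delta_i:=H_i^s(w_i)-H_i(w_i)=\begin{cases}\dfrac{s^2}2\Big(\sigma+\dfrac1{\gamma_i}\Big)&i\in I_0,\\[2mm] -\dfrac{s^2\kappa_\ell^2\gamma_i}{2(1+\gamma_i\sigma)}&i\in I_\ell,\ \ell\ge1,\\[2mm] 0&\text{otherwise.}\end{cases}
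$$
The middle line also holds when $\gamma_i=0$.

At $s=0$, the answers at the points $w_i$ are unchanged, by Lemma 2.1(i). Lemma 2.1(ii) then gives $\nabla H_i^s(w)-\nabla H_i(w)\to0$ as $(s,w)\to(0,w_i)$. By induction along (11), the run of $\mathbf f^s$ at $z$ satisfies
$$
w_i^s=w_i+O(s^2),\qquad t_i^s=H_i(w_i^s)+\delta_i+o(s^2).
$$
Thus $E_{\mathbf f^s}(z)=\min\varphi+\sum_i\alpha_i\delta_i+o(s^2)$.

By exactness, this value is at least (13). Divide by $s^2/2$, let $s\downarrow0$, use $\sum_{i\in I_0}\alpha_i=1$, and then let $\sigma\uparrow L$. We obtain
$$
\sum_{\ell=1}^n(\pi_\ell\kappa_\ell^2-2\kappa_\ell)+\sum_{i\in I_0}\frac{\alpha_i}{\gamma_i}\ge nL\qquad\text{for all }\kappa\in\mathbb R^n .
$$
The left side is bounded below only if every $\pi_\ell>0$. Taking $\kappa_\ell=1/\pi_\ell$ gives (12). ∎

### 4.3 Minimal lifting

We can now prove the main result.

**Theorem 4.4 (Cost of a differentiable envelope).** *Let $n,d\ge1$ and $L>0$. Every exact subdifferentiable formula of the form (2) has the following properties.*

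(i) *It calls each of $f_1,\dots,f_n$ at least twice, and at least once with a positive stepsize. Moreover, $N\ge2n+1$.*

(ii) *It has $m\ge(n+1)d$ variables.*

(iii) *If all its calls to $g$ have stepsize $\gamma$, then $n\gamma L<1$.*

*Conversely, for every $\gamma>0$ with $n\gamma L<1$ there is an exact formula with a Lipschitz gradient, $N=2n+1$, $m=(n+1)d$, and all positive stepsizes equal to $\gamma$.*

*Proof.* The converse is Theorem 3.2 with $K$ large. For the rest, Proposition 4.1 lets us assume that the formula is reduced.

Apply Lemma 4.3 to $\bar{\mathbf f}$. For $\ell\ge1$, the inequality $\pi_\ell>0$ requires a call to $f_\ell$ with positive stepsize and negative weight. The weights in $I_\ell$ sum to one, so there is a second call to $f_\ell$. Also $I_0\ne\emptyset$. This proves (i). In the situation of (iii), the right-hand side of the last inequality in (12) equals $1/\gamma$, so $nL<1/\gamma$.

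For (ii), let $\chi_r$ be a cutoff at $\bar x$ supported in $B(\bar x,r)\subset U$. For $b=(b_0,\dots,b_n)\in\mathbb R^{(n+1)d}$, put
$$
f_\ell^b=\bar f_\ell+\chi_r\,\langle b_\ell,\cdot-\bar x\rangle,\qquad \ell=0,\dots,n.
$$
For $b$ in a small ball $\Theta_r$ around $0$, this problem is regular, lies in $\mathcal C_U$, and has its solution $x_b$ in the interior of $\{\chi_r=1\}$. Explicitly,
$$
x_b=\bar x-\frac{\sum_\ell b_\ell}{(n+1)\mu},\qquad \nabla f_\ell^b(x_b)=\nabla\bar f_\ell(\bar x)+\mu(x_b-\bar x)+b_\ell . \tag{14}
$$

Choose a minimizer $z_b$ of $E_{\mathbf f^b}$ with $\|z_b\|\le R$, and let $w_i(b)$ be the arguments of the calls in its run. By Lemma 4.3, for each $\ell=0,\dots,n$ there is a call $i_\ell$ to $f_\ell$ with $\gamma_{i_\ell}>0$ and contact point $x_b$. Thus
$$
w_{i_\ell}(b)=x_b+\gamma_{i_\ell}\nabla f_\ell^b(x_b),\qquad \ell=0,\dots,n. \tag{15}
$$
Partition $\Theta_r$ into finitely many parts according to the chosen indices $(i_0,\dots,i_n)$.

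For fixed indices, the right side of (15) is an affine function of $b$ that does not depend on $r$. It is injective. Indeed, the gradients sum to zero, so $x_b$ is the average of the $w_{i_\ell}$ with weights proportional to $1/\gamma_{i_\ell}$. Then (15) recovers the gradients, and (14) recovers $b$. Hence there is $c>0$, independent of $r$, such that any $b,b'$ in the same part satisfy
$$
c\|b-b'\|\le\max_i\|w_i(b)-w_i(b')\|. \tag{16}
$$

On the other hand, values barely change with $b$. We have $\sup|f^b_\ell-f^{b'}_\ell|\le r\|b-b'\|$, and the same bound holds for the functions $H_i$. Over all of $\mathcal C_U$, the $H_i$ are convex and uniformly bounded on bounded sets, hence equi-Lipschitz on bounded sets. Induction along (11) gives a constant $C$, independent of $r$, with
$$
\max_i\|w_i(b)-w_i(b')\|\le C\big(\|z_b-z_{b'}\|+r\|b-b'\|\big). \tag{17}
$$

Take $r\le c/(2C)$. By (16) and (17), $\|b-b'\|\le(2C/c)\|z_b-z_{b'}\|$ on each part. So the ball $\Theta_r\subset\mathbb R^{(n+1)d}$ is a finite union of Lipschitz images of subsets of $\mathbb R^m$. Lipschitz maps do not increase Hausdorff dimension, and therefore $m\ge(n+1)d$. ∎

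Smooth data do not remove the obstruction in any uniform sense.

**Corollary 4.5.** *Suppose that an exact formula has $m<(n+1)d$, or makes no proximal call to some $f_\ell$. Then $\hat\partial E_{\mathbf f}(z)=\emptyset$ for some $\mathbf f\in\mathcal C$ and some $z$. Moreover, the smallest eigenvalue of $\nabla^2E_{\mathbf f}(z)$ is unbounded below as $z$ varies and $\mathbf f$ ranges over the analytic regular problems.*

*Proof.* The first claim follows from Theorem 4.4. If the eigenvalues were bounded below, Lemma 2.1 would make every $E_{\mathbf f}$ with $\mathbf f\in\mathcal C$ weakly convex, contradicting the first claim. ∎

So the gradient of such an envelope has no Lipschitz constant that depends only on $n,d,L$ and the formula.

**Remark 4.6.** We comment on sharpness and on the hypotheses.

- *The penalty parameter is sharp.* For $K>0$, formula (4) is exact if and only if $\theta\le1$. Sufficiency is Lemma 3.1. For necessity, (4) is reduced, and its weights are $K+1$ and $-K$ for each $f_\ell$ and $1$ for $g$. Then (12) reads $nL+n(1+\gamma L)/(K\gamma)\le1/\gamma$.

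- *The sign of the stepsizes matters.* The envelope of [16] is smooth and exact with $m=d$. Its use of $\operatorname{prox}_{-\gamma f}$ amounts to a negative stepsize.

- *Attainment matters.* Let $n=1$ and $\gamma L<1$. In the left side of (7), take $\bar v$ to be $\gamma$ times the forward-difference gradient of $f$ with step $\exp(\tau)$, and add $M\exp(2\tau)$. This is a differentiable formula in the $d+1$ variables $(x,\tau)$, with no proximal call to $f$. Since $\|r_1\|\le\frac12\gamma L\sqrt d\exp(\tau)$, inequality (7) bounds it below by $\min\varphi$ when $M$ is large. It tends to the FBE as $\tau\to-\infty$, so its infimum is $\min\varphi$. By Theorem 4.4, that infimum is not always attained.

## 5 Concluding remarks

Among analytic formulas with fixed stepsizes, no exact envelope on $\mathbb R^d$ is differentiable for all convex problems with Lipschitz gradients. In this sense, an assumption beyond $L$-smoothness in the differential results of [1] cannot be avoided by redesigning the envelope. It can be avoided by lifting, and the least possible cost is one copy of the space per summand and $2n+1$ calls.

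The lower bound does not cover procedures that branch on the data or adapt their stepsizes. Analyticity was used only in Proposition 4.1, and we do not know whether Theorem 4.4 holds for $C^\infty$ maps $W_i$ and $\Phi$.
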